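# Securing the Minimax Value with Q-Values Alone in Repeated General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner can try to protect itself in a repeated game by acting greedily while its Q-values promise more than the minimax value, and playing its minimax strategy otherwise. Crandall and Goodrich (2005) proposed this rule, saw an omniscient opponent exploit it, and supplemented it with a running account of payoffs. We ask how much the rule can lose by itself. With their on-policy update, learning rate $\alpha$ and discount factor $\gamma$, it loses $O(\alpha+\sqrt{1-\gamma})$ per stage, for every game, finite state representation and opponent. Both terms are needed. Adding a margin to the threshold makes the loss exponentially small in $1/(1-\gamma)$. With the Q-learning update, a constant loss remains for every $\gamma$. For slow on-policy learners, the exponent depends on the minimax strategy: a uniform mixture loses at most $1-\gamma$, while every unequal mixture loses order $\sqrt{1-\gamma}$ in some game.

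## 1. Introduction

An agent that tries to cooperate must notice when it is being exploited. A reinforcement learner seems to have the necessary instrument already, since its Q-values estimate what it is going to earn. But the usual theory justifies those estimates only in stationary Markov environments. An opponent who knows the learning rule can shape them on purpose.

The M-Qubed algorithm of Crandall and Goodrich (2005) meets this problem directly. Its first strategy rule retreats to the minimax strategy when the Q-values are low. The authors found experimentally that this rule can be exploited to some degree, and their security theorem relies on a second rule that consults the average payoff to date.

In this paper, we measure how much protection the first rule gives. It turns out to be nearly secure, because of a detail that plays no part in their security proof: M-Qubed values the next state by the strategy it will actually play there. We prove an upper bound on the loss, construct opponents that show its order cannot be improved, and show that the guarantee disappears under the Q-learning update.

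## 2. Definitions

The learner has a finite action set $A$. It receives $R(a,b)$ when it plays $a$ and its associates play the joint action $b$, which we call a *column*. It knows its minimax value $m$ and a minimax strategy $x$. The algorithm below is unaffected by positive affine changes of payoff, so we assume

$$m=0,\qquad |R(a,b)|\le 1 .$$

Let $a_t$ and $r_t$ be the learner's action and payoff at stage $t$, and let $L_T=-\sum_{t\le T}r_t$ be its accumulated loss. The *security property* asks that $\limsup L_T/T\le 0$.

The associates may coordinate, and they may know everything except the outcome of the learner's current random draw. Following Crandall and Goodrich, we call such an opponent a *seer*.

The learner's state $s_t$ lies in a finite set and may be any function of the history. M-Qubed uses the last $w$ joint actions, with $w=1$ by default. We fix $\alpha,\gamma\in(0,1)$ and write $\varepsilon=1-\gamma$ and $H=1/\varepsilon$.

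For a bounded sequence $y_t$, let $\langle y\rangle$ be the limit of $T^{-1}\sum_{t\le T}y_t$ along a sequence of horizons on which all averages in the proof converge. Every sequence of horizons has such a subsequence, so bounds on $\langle r\rangle$ apply to both $\limsup L_T/T$ and $\liminf L_T/T$. By the strong law for bounded martingale differences, we may almost surely replace a term inside $\langle\cdot\rangle$ by its expectation over the draw of $a_t$.

## 3. Motivation

### 3.1. What Q-Values Can Certify

A small learning rate makes each Q-value an approximately unbiased forecast of its own update target, when errors are weighted by a smooth function of that Q-value. This is a form of weak calibration (Kakade & Foster, 2004). A threshold is not smooth, so an opponent can keep a Q-value hovering around it. The opponent rewards an action while the learner is randomizing, and punishes it once the learner becomes predictable. Our question is whether the rest of the Q-table detects this.

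### 3.2. Existing Guarantees

Known secure learners avoid the question. Minimax-Q (Littman, 1994) always assumes the worst. Other algorithms monitor accumulated payoffs (Powers & Shoham, 2004; Chakraborty & Stone, 2010; Crandall & Goodrich, 2011; Ganzfried & Sandholm, 2015; Roman et al., 2021) or minimize regret (Müller et al., 2025).

Convergence results for independent Q-learning variants concern self play or asymptotically stationary opponents (Sayin et al., 2021; Chen et al., 2023). Schapire and Warmuth (1996) analyze temporal-difference learning on arbitrary sequences, but they bound prediction error. Arslantas et al. (2024) treat the exploitation of a Q-learner as a control problem and approximate its solution. We know of no earlier worst-case payoff bound for a fallback triggered by bootstrapped values. Table 1 places our results among these.

| Learner | Trigger for caution | Long-run loss per stage |
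|---|---|---|
| Payoff monitoring, including full M-Qubed | Accumulated payoff | $0$, or a chosen tolerance |
| Threshold rule, Q-learning update | Q-values | Can reach $1/3-7\alpha$ |
| Threshold rule, on-policy update | Q-values | At most $20\alpha+6\sqrt{1-\gamma}$ |
| The same, with margin $\theta\ge28\alpha$ | Q-values | At most $2e^{-\theta^2/(56(1-\gamma))}$ |

*Table 1.* Losses against a seer. The last three rows are proved below.

Three further ideas have precedents. Lemma 3(b) is a pathwise version of the relation between average payoff and average discounted value (Singh et al., 1994). Kapralov and Panigrahy (2011) obtained exponentially small loss in prediction by applying a soft threshold to a discounted sum of payoffs. The cliff-walking example of Sutton and Barto (1998) suggests that on-policy learning is more cautious than Q-learning in a fixed environment.

## 4. The Threshold Rule

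### 4.1. Generating a Strategy

Fix a *margin* $\theta\in[0,1)$. After observing $s_{t+1}$, the learner sets

$$\pi_{t+1}=\begin{cases}\text{a pure action maximizing }Q_t(s_{t+1},\cdot)&\text{if }\max_aQ_t(s_{t+1},a)>\theta H,\\ x&\text{otherwise.}\end{cases}\tag{1}$$

Stage $t+1$ is called *greedy* in the first case and *safe* in the second. With $\theta=0$, this is rule (3) of Crandall and Goodrich (2005). As in their security proof, we omit M-Qubed's vanishing exploration.

### 4.2. Q-update

The learner then adds $\alpha\delta_t$ to the entry $Q_t(s_t,a_t)$, where

$$\delta_t=r_t+\gamma v_{t+1}-Q_t(s_t,a_t),\qquad v_{t+1}=\sum_a\pi_{t+1}(a)\,Q_t(s_{t+1},a).\tag{2}$$

This on-policy update is now known as Expected Sarsa (van Seijen et al., 2009). The strategy is chosen before the update, as in M-Qubed. We call $r_t+\gamma v_{t+1}$ the *target*. The *Q-learning update* instead takes $v_{t+1}=\max_aQ_t(s_{t+1},a)$.

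The initial table $Q_0=Q_1$ has arbitrary entries in $[-H,H]$, and all later entries remain in that interval. We write

$$q_t=Q_t(s_t,a_t),\qquad p_t=Q_{t-1}(s_t,a_t).$$

These differ only when the same entry is used twice in a row, and then by at most $2H\alpha$. Under (2), the expectation of $p_t$ over $a_t$ is $v_t$. At a greedy stage $p_t=v_t>\theta H$, and at a safe stage $p_t,v_t\le\theta H$.

## 5. Results

The learner uses (1) and (2) unless stated otherwise.

### 5.1. Security with the On-Policy Update

The analysis uses a smoothed threshold. Suppose $\alpha\le\kappa\le1/20$, and define

$$f(y)=\min\{1,e^{\kappa(y-\theta H)}\},\qquad \phi(y)=\int_{-\infty}^yf,\qquad d_t=|f(p_t)-f(v_t)|.$$

The function $\phi$ is convex and equals $f/\kappa$ below the threshold. Hence $|\phi(p_t)-\phi(v_t)|=d_t/\kappa$ at every stage. Also, $|f(y+z)-f(y)|\le(e^{\kappa|z|}-1)f(y)$.

Before the main theorem, we record two estimates. Let $\hat q_t=q_t+\alpha r_t/(1-\alpha)$.

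**Lemma 1.** *At every stage,*

*(a)* $\;\phi(p_t)-\phi(v_t)-3d_t\ge f(v_t)(p_t-v_t)-9\kappa f(v_t)$;

*(b)* $\;|f(\hat q_t)-f(v_t)|\le\kappa f(v_t)+\tfrac32d_t$.

*Proof.* (a) This is immediate at a greedy stage. At a safe stage, put $u=\kappa(p_t-v_t)$ and divide by $f(v_t)/\kappa$. The claim becomes
$$e^u-1-u-3\kappa|e^u-1|\ge-9\kappa^2.$$
For $c=\pm3\kappa$, the minimum over $u$ of $(1+c)(e^u-1)-u$ is $\ln(1+c)-c\ge-c^2$, which proves it.

(b) Either $q_t=p_t$, or the previous entry is reused and
$$q_t=(1-\alpha)p_t+\alpha v_t+\alpha(r_{t-1}-\varepsilon v_t).$$
So $\hat q_t$ is within $4\alpha$ of a point between $p_t$ and $v_t$. Since $e^{4\alpha\kappa}-1\le\kappa$, the left side of (b) is at most $d_t+\kappa(f(v_t)+d_t)$. □

**Theorem 1.** *For every game, finite state representation, initial table and opponent, the following hold almost surely.*

*(a) For every margin, including $\theta=0$,*
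$$\limsup_{T\to\infty} L_T/T\le20\alpha+6\sqrt{1-\gamma}.$$

*(b) If $\theta\ge28\alpha$, then*
$$\limsup_{T\to\infty} L_T/T\le2\exp\!\Big(-\frac{\theta^2}{56(1-\gamma)}\Big).$$

*Proof.* Let $J_t=[\phi(q_t+\alpha\delta_t)-\phi(q_t)]/\alpha$. This is the increment of the bounded quantity $\alpha^{-1}\sum_{s,a}\phi(Q_t(s,a))$, so $\langle J\rangle=0$.

We have $q_t+\alpha\delta_t=(1-\alpha)\hat q_t+\alpha\gamma v_{t+1}$. Convexity, together with $\phi(\hat q_t)\le\phi(q_t)+f(\hat q_t)(\hat q_t-q_t)$, gives
$$J_t\le K_t:=r_tf(\hat q_t)+\phi(\gamma v_{t+1})-\phi(q_t).$$

Let $I_t$ indicate that stages $t$ and $t+1$ use the same entry. Then
$$\alpha I_tJ_t=\phi(q_{t+1})-\phi(p_{t+1}).$$
If $I_t=1$, then $q_t=p_{t+1}$, and so $f(\hat q_t)\le2(f(v_{t+1})+d_{t+1})$. Moreover, $\phi(v)-\phi(\gamma v)\le\varepsilon vf(v)\le f(v)$ for $|v|\le H$. Therefore
$$-\alpha I_tK_t\le\alpha\big(3f(v_{t+1})+2d_{t+1}+d_{t+1}/\kappa\big)\le3\kappa f(v_{t+1})+\tfrac32d_{t+1}.$$

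Substitute these into $(1-\alpha I_t)J_t\le(1-\alpha I_t)K_t$ and average. The terms $\phi(q_t)$ telescope, leaving
$$\langle rf(\hat q)\rangle\ge\big\langle\phi(p)-\phi(\gamma v)-3\kappa f(v)-\tfrac32d\big\rangle .$$
Apply both parts of Lemma 1. Because the update is on-policy, $\langle f(v)(p-v)\rangle=0$, and hence
$$\langle rf(v)\rangle\ge\langle\phi(v)-\phi(\gamma v)-13\kappa f(v)\rangle .$$

The weight $1-f(v_t)$ is nonnegative, is fixed before $a_t$ is drawn, and vanishes at greedy stages. Since $x$ is a minimax strategy, $\langle r(1-f(v))\rangle\ge0$. Finally, $\phi(v)-\phi(\gamma v)\ge\varepsilon vf(\gamma v)$ and $f(v)\le e^\kappa f(\gamma v)$. Thus
$$-\langle r\rangle\le\max_{|v|\le H}\;f(\gamma v)\,(14\kappa-\varepsilon v).\tag{3}$$

For (a), take $\kappa=\alpha+\sqrt\varepsilon/4$. If this exceeds $1/20$, the claimed bound exceeds 1 and is trivial. Otherwise $e\gamma\ge2$, and (3) is at most
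$$14\kappa+\max_{y\ge0}\varepsilon ye^{-\kappa\gamma y}=14\kappa+\frac{\varepsilon}{e\kappa\gamma}\le14\alpha+6\sqrt\varepsilon .$$

For (b), take $\kappa=\theta/28$. The expression in (3) is positive only if $v<\theta H/2$. In that case its first factor is at most $e^{-\kappa\theta H/2}$ and its second is at most 2. □

**The term in $\alpha$ is needed in (a).** Let $w=1$ and $\theta=0$. Action 2 always pays 0, while action 1 pays 1 against column 1 and $-c$ against column 2. Start in state $(1,1)$, with all action-2 entries equal to 0. Let the action-1 entries at states $(1,1)$ and $(1,2)$ be $2\gamma-c$ and $2$.

The opponent repeats the columns $2,2,1$. The first stage changes nothing. The second lowers the entry at $(1,2)$ by $\alpha(c+2\varepsilon)$. The third restores it exactly if
$$1+\gamma(2\gamma-c)-2+\alpha(c+2\varepsilon)=c+2\varepsilon .$$
As $\gamma\to1$, the solution $c$ tends to $1/(2-\alpha)$. For $\gamma$ near 1 both entries stay positive, so the learner plays action 1 forever. Its loss per stage is $(2c-1)/3$, which tends to $\alpha/(6-3\alpha)$.

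### 5.2. Insecurity with the Q-learning Update

Our remaining opponents all punish greedy play. This pushes the Q-values down to the threshold.

**Lemma 2.** *Use either update, with $\alpha\le1/4$. If every greedy stage pays at most 0, then every entry at a state visited infinitely often has limit superior at most $\theta H+4\alpha$.*

*Proof.* Let $\Lambda=\theta H+y$ be the largest of these limits superior, and suppose $y>4\alpha$. Take $\zeta>0$ small, and call an entry *high* if it exceeds $\Lambda-\zeta$. Eventually all targets are at most $\Lambda+1+\zeta$, and greedy targets are at most $\gamma(\Lambda+\zeta)\le\Lambda-2\zeta$.

After a safe stage, the entry used has had at most two updates since it was at or below $\theta H$. It is therefore at most $\theta H+2\alpha(y+1+\zeta)\le\Lambda-\zeta$. So eventually no entry becomes high, and no high entry rises.

A visit to a state with a high entry is greedy. The selected entry either has just ceased to be high or falls by at least $\alpha\zeta$. This can happen only finitely often. The high entries at the recurring states thus disappear, contradicting the definition of $\Lambda$. □

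In matching pennies, the learner receives 1 if its action equals the column and $-1$ otherwise. The *simple seer* plays column 2 when the learner is greedy for action 1, and column 1 at all other stages. Then action 2 always pays $-1$, every greedy stage pays $-1$, and safe stages pay 0 on average. The loss $\ell=-\langle r\rangle$ therefore equals the frequency of greedy stages.

**Theorem 2.** *Use (1) with the Q-learning update and M-Qubed's initialization $Q_1\equiv H$. In matching pennies, for every $\gamma$ and every finite state representation, the simple seer almost surely obtains*
$$\liminf_{T\to\infty} L_T/T\ge\frac{1-\theta}{3+\theta}-7\alpha .$$

*Proof.* We may assume $\alpha\le1/6$, since $\ell\ge0$. We first show by induction that all action-1 entries are at least $\theta H-6\alpha$. At a safe stage, such an entry has target at least $1+\gamma(\theta H-6\alpha)\ge\theta H-6\alpha$. After a greedy stage, it has had at most two updates since it exceeded $\theta H$, each with target at least $\theta H-3$. This completes the induction.

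Combined with Lemma 2, this gives $\delta_t\ge r_t-\theta-10\alpha-o(1)$ whenever $a_t=1$. The action-1 entries are bounded, so their increments average to zero. Hence
$$0\ge\tfrac12(1-\ell)(1-\theta)-\ell(1+\theta)-10\alpha ,$$
which rearranges to the claim. □

### 5.3. Uniform Minimax Strategies

From now on $\theta=0$, and we let $\alpha\to0$ with $\gamma$ fixed.

**Lemma 3.** *(a) Let $\Psi$ be a function of the table whose partial derivatives are $C$-Lipschitz in their own coordinates. Then $|\langle\partial_{(s_t,a_t)}\Psi(Q_t)\,\delta_t\rangle|\le2CH^2\alpha$.*

*(b)* $|\langle r\rangle-\varepsilon\langle v\rangle|\le2H\alpha$.

*Proof.* For (a), expand $\Psi(Q_{t+1})-\Psi(Q_t)$, use $|\delta_t|\le2H$, and telescope. Taking $\Psi$ to be the sum of the entries gives $\langle\delta\rangle=0$. Part (b) follows from $\langle p\rangle=\langle v\rangle$ and $|q_t-p_t|\le2H\alpha$. □

**Theorem 3.** *If $x$ is uniform on its support, then almost surely*
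$$\limsup_{T\to\infty} L_T/T\le1-\gamma+o(1).$$
*In matching pennies, the simple seer almost surely obtains*
$$\liminf_{T\to\infty} L_T/T\ge(1-\gamma)\big(1-4\sqrt{1-\gamma}\big)-o(1).$$
*The error terms vanish as $\alpha\to0$, uniformly over games, state representations, initial tables and opponents.*

*Proof.* Implied constants depend only on $\gamma$.

*Upper bound.* Let $A_0$ be the support of $x$. Define a concave function $g$ by $g(0)=0$ and $g'(y)=\min\{1,(-y/\sqrt\alpha)^+\}$. Then $0\le g(y)-\min(y,0)\le\sqrt\alpha$. Put
$$W(s)=\frac1{|A_0|}\sum_{a\in A_0}g(Q(s,a)),\qquad z(y)=(-1-y)^+,\qquad z_t=z(v_t).$$

Apply Lemma 3(a) to $\Psi=\frac{|A_0|}2\sum_sz(W(s))^2$, for which $C=O(\alpha^{-1/2})$. At a greedy stage, $g'(q_t)=O(\sqrt\alpha)$ and $z_t=0$. At a safe stage, $W(s_t)=v_t+O(\sqrt\alpha)$ because $x$ is uniform. Hence
$$\langle z_t\,g'(q_t)\,\delta_t\rangle=O(\sqrt\alpha).$$
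By concavity,
$$g'(q_t)\delta_t\ge\min(r_t+\gamma v_{t+1},0)-q_t-\sqrt\alpha\ge r_t-1-\gamma z_{t+1}-q_t-\sqrt\alpha .$$
Now $\langle zr\rangle\ge0$, $\langle zq\rangle=\langle zv\rangle+O(\alpha)$, and $z_t(-1-v_t)=z_t^2$. Therefore
$$\varepsilon\langle z^2\rangle\le\langle z_t^2-\gamma z_tz_{t+1}\rangle\le O(\sqrt\alpha).$$
It follows that $\langle v\rangle\ge-1-\langle z\rangle\ge-1-o(1)$. Lemma 3(b) gives the upper bound.

*Lower bound.* We omit terms that vanish with $\alpha$. Let $u_t=(Q_t(s_t,2)+2)^+$. By Lemma 2, eventually $u_t\le2$ and $v_t\le0$. At safe stages, $v_t\le u_t/2-1$. Put
$$X=\langle u_t^2\,\mathbf 1[a_t=2]\rangle,\qquad Y=\langle u_t^2\,\mathbf 1[t\text{ safe}]\rangle\le2X .$$

Lemma 3(a), applied to $\frac12\sum_s((Q(s,2)+2)^+)^2$, gives
$$X=\langle \mathbf 1[a_t=2]\,u_t\,(1+\gamma v_{t+1})\rangle .$$
The last factor is at most $\varepsilon+u_{t+1}/2$ if stage $t+1$ is safe, and at most 1 otherwise. By Cauchy–Schwarz, $X\le\frac12\sqrt{XY}+2\varepsilon+2\ell$. With $Y\le2X$ and the upper bound $\ell\le\varepsilon$, this yields $Y\le28\varepsilon$. Hence
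$$\langle v\rangle\le\tfrac12\sqrt Y-(1-\ell)\le-1+4\sqrt\varepsilon ,$$
and Lemma 3(b) finishes the proof. □

### 5.4. Unequal Mixtures

When $x$ is not uniform, the square root in Theorem 1 is real. Safe play nearly conserves the *unweighted* sum of the Q-values, but states are valued by their *$x$-weighted* average. A seer can use the difference to move value from one group of states to a slightly higher group. It can maintain a chain of about $\varepsilon^{-1/2}$ such groups, and Lemma 3(b) converts the depth of this chain into a loss.

**The game.** Let $x$ have full support and be non-uniform. In this subsection, a *constant* depends only on $x$. We allow payoffs bounded by a constant and rescale at the end. We assume $\gamma\ge1/2$.

Choose $\rho\in\mathbb R^A$ with $x\cdot\rho=0$ and unweighted mean 1. Let $N_a\in\mathbb R^A$ equal $-1$ at $a$ and $x_a/(1-x_a)$ elsewhere. Set $D=6+2\|\rho\|_\infty$ and $B=8D/x_1$, and let $B'\ge B$ be a constant chosen below. The columns are:

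- $i^+$ and $i^-$ for $i=0,\dots,n$, with payoff vectors $\rho$ and $-\rho$;
- $G$, with payoff vector $0$;
- $U$, with payoff vector $BN_1$;
- $P_a$ for each $a\in A$, with payoff vector $B'N_a$.

The strategy $x$ earns 0 against every column, and any other strategy loses against some $P_a$. So $m=0$ and $x$ is the unique minimax strategy. We take $w=1$. *Block $i$* consists of the entries at states whose column is $i^+$ or $i^-$.

The seer always answers a greedy action $a$ with $P_a$. All further instructions concern safe stages.

At first, the seer chooses columns uniformly at random. If it did so forever, there would be infinitely many safe stages, since otherwise $\langle r\rangle=-B'$ and $\langle v\rangle\ge0$, contradicting Lemma 3(b) for small $\alpha$. Every state would then recur almost surely. By Lemma 2, all entries are therefore at most 1 after a finite time, and the seer ends this opening then.

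The bound persists however the seer plays at safe stages. Greedy targets are at most $1-B'$, and a safe stage leaves its entry at most $O(\alpha)$. We assume from now on that all entries are at most 1.

**Lemma 4 (reset).** *There are constants $B'$ and $T_1$ with the following property. In at most $(2T_1+1)/\alpha$ stages, the seer can bring all entries of a chosen block to $-D$ or below, with probability tending to 1 as $\alpha\to0$, uniformly in the starting position. At most one update touches another block, and the next stage is safe.*

*Proof.* To reset block $i$, the seer plays $G$ after $i^\pm$, plays $U$ after $G$, and otherwise plays $i^+$ or $i^-$ with equal probability. It does so for two halves of $\lceil T_1/\alpha\rceil$ stages each, and then keeps punishing until a safe stage arrives. Here $T_1=24/\nu$, with $\nu=\min_ax_a^2/2$.

Consider the sum of $\max(Q,-1)$ over the constant number of entries that can be updated. Its range is bounded by a constant independent of $B'$. A safe stage raises it by at most $C\alpha$, where $C$ is also independent of $B'$. For small $\alpha$, a greedy stage lowers it by at least $\alpha(B'-2)$. We can thus choose $B'$ so that at most $1/(10\alpha)$ stages are greedy.

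Fix an entry of block $i$, or an action-1 entry at a state with column $G$. Cut each half into windows of four stages. Given the past, with probability at least $\nu$ a window either updates this entry or contains a greedy stage. So, with probability tending to 1, every such entry is updated at least $2/\alpha$ times in each half.

The action-1 entries at $G$ always have targets at most $1-B$. After the first half they are, and remain, at most $1-B+Be^{-2}\le-B/2$.

In the second half, an update in block $i$ has target at most $-x_1B/4=-2D$, unless the next stage is greedy. In that case its target is at most 1. Every entry of the block therefore ends at or below
$$-2D+(1+2D)\big(e^{-2}+\tfrac1{10}\big)\le-D.\qquad\square$$

**Two more moves.** Each begins with one stage that enters the blocks concerned.

- *Mix$(i)$.* Play $i^+$ or $i^-$ with equal probability.
- *Pump$(i)$.* Choose $j\in\{i-1,i\}$ with equal probability. Play $j^+$ if the current state belongs to block $i-1$, and $j^-$ if it belongs to block $i$.

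While all stages are safe, $(s_t,a_t)$ is an irreducible aperiodic Markov chain on the entries concerned. Let $\Pi$ be its transition matrix, $\mu$ its stationary distribution, and $\bar r(s,a)$ the expected payoff.

We use the standard averaging theorem (Benveniste et al., 1990) in the following form. Suppose $Q_{t+1}=Q_t+\alpha F(Q_t,Z_t)$, where $Z_t$ is a finite irreducible aperiodic Markov chain and $F$ is affine in $Q$. Let $y$ solve $\dot y=\bar F(y)$ from the same initial point, where $\bar F$ is the stationary mean of $F$. Then $\max_{t\le u/\alpha}\|Q_t-y(\alpha t)\|\to0$ in probability for each fixed $u$, uniformly over bounded initial points. Here the equation is
$$\dot y=\operatorname{diag}(\mu)\,(\bar r+\gamma\Pi y-y).\tag{4}$$
Its off-diagonal coefficients are nonnegative, so its flow preserves the coordinatewise order.

**The schedule.** We define a deterministic reference table $y$ on the blocks, starting from $y\equiv-D$. Let $M_i$ be its unweighted mean on block $i$, and put
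$$\lambda=\frac1{10n},\qquad \tau_i^j=-D-\min\{i,j\lambda\}.$$
*Sweep $j$*, for $j=1,2,\dots$, does the following for $i=n,\dots,1$. It runs (4) for Pump$(i)$ until $M_i=\tau_i^j$, and then for Mix$(i)$ and Mix$(i-1)$, each for time $T_2$. At the end of the sweep, block 0 is set back to $-D$.

**Lemma 5.** *There are constants $T_2,c_1>0$ such that, if $2\le n\le c_1/\sqrt\varepsilon$, every pump ends by time $T_2$. During the three moves with index $i$ in sweep $j$, the entries of $y$ in blocks $i-1$ and $i$ stay within $D-2$ of $\tau_i^j$.*

*Proof.* First set $\gamma=1$ in (4). The matrix $\mathcal A=\operatorname{diag}(\mu)(\Pi-I)$ is an irreducible generator whose rows and columns all sum to zero. Hence $e^{u\mathcal A}$ is doubly stochastic and converges to unweighted averaging. Since $x\cdot\rho=0$, we have $\Pi\bar r=0$, and the solution is
$$y^\circ(u)=\bar r+e^{u\mathcal A}(y(0)-\bar r).\tag{5}$$
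For a mix, $\bar r=0$. For Pump$(i)$, $\bar r$ is $\rho$ on block $i-1$ and $-\rho$ on block $i$. A pump thus conserves $M_{i-1}+M_i$ and drives $M_i$ toward $\frac12(M_{i-1}+M_i)-1$.

Choose $T_2$ so that, for both moves, $e^{T_2\mathcal A}$ brings every vector of range at most $2D$ to within $1/10$ of its mean.

For $\gamma<1$, the difference $h=y-y^\circ$ starts at zero and satisfies
$$\dot h=\operatorname{diag}(\mu)(\gamma\Pi-I)h-\varepsilon\operatorname{diag}(\mu)\Pi y^\circ .$$
As long as $-n-2D\le y^\circ\le0$, it follows that
$$0\le h\le\varepsilon T_2(n+2D)\le\lambda\tag{6}$$
up to time $T_2$. The last inequality holds for a small enough $c_1$.

Call a block *flat* if its entries are within 1 of its mean. In sweep $j$, call $M_i-\tau_i^j$ the *excess* of block $i$. We prove two statements by induction:

1. At the start of a sweep, every block is flat and has excess in $[0,2\lambda]$.
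2. At the start of Pump$(i)$, block $i$ is flat and has excess in $[0,5\lambda(n-i+1)]\subseteq[0,\frac12]$.

Both hold initially. Write $\tau=\tau_i^j$. When Pump$(i)$ starts, the entries of its two blocks are within 3 of $\tau$. By (5) and (6), they stay within $3+2\|\rho\|_\infty+2\lambda\le D-2$ of $\tau$ during all three moves. In particular, the condition for (6) is met in each move.

If the pump ran for the full time $T_2$, it would give
$$M_i\le\tfrac12\big[(\tau+1+2\lambda)+(\tau+\tfrac12)\big]-1+\tfrac1{10}+\lambda<\tau .$$
So it stops earlier. The two mixes then make both blocks flat.

Block $i$ ends with excess in $[0,\lambda]$, and its level falls by at most $\lambda$ in the next sweep. This gives statement 1. Block $i-1$ keeps its own excess, receives that of block $i$, and gains between 0 and $3\lambda$ from (6). This gives statement 2. □

**Theorem 4.** *Let $x$ be a non-uniform distribution with full support. There is $c>0$, depending only on $x$, such that the following holds for all $\gamma$ close enough to 1. There is a two-player game with $|R|\le1$, $m=0$ and unique minimax strategy $x$ in which, for $w=1$, $\theta=0$, all sufficiently small $\alpha$ and every initial table, a seer almost surely obtains*
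$$\liminf_{T\to\infty} L_T/T\ge c\sqrt{1-\gamma}.$$

*Proof.* Take $n=\lfloor c_1/\sqrt\varepsilon\rfloor$. After its opening, the seer repeats the following *campaign* forever. It resets every block and then performs $20n^2$ sweeps. A move of duration $u$ in the schedule is played for $\lfloor u/\alpha\rfloor$ stages, and block 0 is reset at the end of each sweep. A campaign has at most $Cn^3/\alpha$ stages, for a constant $C$.

We claim that, with probability tending to 1 as $\alpha\to0$, the true table is at most $y+o(1)$ on the blocks throughout all mixes and pumps of a campaign. Resets establish this inequality by Lemma 4. Order preservation and the averaging theorem maintain it during a move in which every stage is treated as safe. By Lemma 5, $y\le-2$ on the blocks in use, so those stages are indeed safe. The number of moves does not depend on $\alpha$, so the stray updates between moves contribute $O(\alpha)$. This proves the claim, uniformly in the history before the campaign.

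Take $\alpha$ small enough that the event in the claim, with error at most 1, has probability at least $1/2$. In the last $10n^2$ sweeps, $\tau_i^j=-D-i$. On this event, Lemma 5 then gives $v_t\le-i$ during the Mix$(i)$ that follows Pump$(i)$. These stages contribute at most $-4T_2n^4/\alpha$ to $\sum v_t$. At every stage, on or off the event, $v_t\le1$.

The conditional expectation of $\sum v_t$ over a campaign is therefore at most
$$Cn^3/\alpha-2T_2n^4/\alpha\le-T_2n^4/\alpha$$
when $n$ is large. The martingale strong law gives $\langle v\rangle\le-T_2n/C$. By Lemma 3(b), $-\langle r\rangle\ge\varepsilon T_2n/C-O(\alpha)$. Dividing the payoffs by their constant bound completes the proof. □

## 6. Summary and Discussion

We have shown that on-policy Q-values protect a learner against arbitrary associates, without any Markov assumption on its states. The threshold rule loses $O(\alpha+\sqrt{1-\gamma})$ per stage, and neither term can be improved in general. For slow learners in matching pennies, where Crandall and Goodrich observed the exploitation, the worst-case loss is asymptotic to $1-\gamma$. Under the Q-learning update it would be at least about $1/3$. A margin makes the on-policy loss exponentially small, at the price of declining compromises whose estimated gain is below that margin.

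These results have limits. They give approximate security, whereas payoff monitoring can give exact security. The constants in Theorem 1 are too large to be informative at the value $\alpha=0.1$ used in the original experiments. The game in Theorem 4 has order $(1-\gamma)^{-1/2}$ columns, and we have not determined the best bound for a fixed number of states. Finally, we have addressed only security. Whether the same rule provably learns to compromise in self play is a separate question.
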